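# How Well Can an Equiprobable Feature Map on a Square Grid Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature map should divide a distribution evenly among the $h$ nodes of a square grid and give neighboring nodes nearby parts of the data. We measure a map by its quantization error plus the length of its edges, both in the $L^q$ norm, and ask how close an efficient algorithm can come to the best equiprobable map. For $q=\infty$ we determine the exponent. A PAC algorithm comes within a factor $O(h^{1/4})$ for every distribution with small atoms on a finite metric space. Unless NP = RP, no polynomial-time algorithm achieves a smaller exponent, even for data in $\mathbb R^7$. Under the same assumption, some polynomial factor is unattainable for every $q>2$. The reduction starts from the word problem for groups. The difficulty disappears if a fraction $\eta$ of the nodes may be left empty: for a tabulated distribution in Euclidean space and $q\ge2$, an expected factor $O(\eta^{-1}\log^{11/4}h)$ is then achievable. The case $q=2$ without empty nodes remains open.

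**Keywords.** Topological feature map, PAC-learning, hardness of approximation, word problem.

## 1. Introduction

### 1.1. Two demands on a feature map

Kohonen's (1982) algorithm places the nodes of a graph, usually a square grid, among the data. Its users hope for two things. Each node should represent about the same share of the distribution, and adjacent nodes should represent similar data.

Laird and Gamble (1991) showed that the first demand can be met with statistical guarantees. Their CDFI algorithm takes a totally ordered input space and cuts it at estimated quantiles. They regarded the ordering as artificial for multidimensional data and expected that better algorithms could be found. They also observed that their exact form of the second demand contains subgraph isomorphism.

That observation leaves the practical question open, since a map need not be exact to be useful. Suppose the data admit an excellent equiprobable map. Can we efficiently find a reasonably good one?

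### 1.2. The cost of a map: A definition

Let $M$ be the $n\times n$ grid, with $h=n^2$ nodes, edge set $E$, and $n\ge4$. Let $\mathbf p$ be a distribution on a set $X$ of $N$ points, labeled $1,\dots,N$. The points lie in a finite metric space or in $\mathbb R^d$. In either case we write distances as $|x-y|$.

A *map* consists of an assignment $\phi$ of points to nodes and a representative $y_v$, in the ambient space, for each node $v$. The *region* of $v$ is $\phi^{-1}(v)$. For $q$ rational or infinite, define

$$
\operatorname{cost}_q(\phi,y)=\Big(\mathbb E\,|x-y_{\phi(x)}|^q\Big)^{1/q}+\Big(\frac1{|E|}\sum_{uv\in E}|y_u-y_v|^q\Big)^{1/q},
$$

where $x$ is drawn from $\mathbf p$. For $q=2$ the two terms are those balanced by an elastic net (Durbin & Mitchison, 1990). For $q=\infty$ they are the largest quantization error on the support and the longest edge.

Let $\mathrm{OPT}_q$ be the least cost of a map for which $\phi(x)$ is exactly uniform on the nodes. Here $\phi$ may be randomized, so such maps always exist. Our algorithms output deterministic assignments, and our lower bound on cost covers randomized ones too.

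A *PAC algorithm* receives independent samples from $\mathbf p$ and parameters $0<\epsilon<1/h$ and $0<\delta<1$. With probability at least $1-\delta$, it must output a map whose regions all have probability $1/h\pm\epsilon$. It may assume Laird and Gamble's

**Mappability Condition:** every point has probability less than $\epsilon/2$.

Throughout, $C$ denotes a constant whose value may change between occurrences.

### 1.3. Summary of the results

- **An algorithm.** For $q=\infty$, running CDFI on a suitably chosen total order gives a PAC algorithm with cost $O(h^{1/4})\,\mathrm{OPT}_\infty$ (Theorem 2).
- **A matching lower bound.** Unless NP = RP, no polynomial-time algorithm achieves a smaller exponent, even when given the distribution explicitly in $\mathbb R^7$. For finite $q>2$, exponents below $(q-2)^2/(4q(q-1))$ are likewise excluded (Theorem 7). This is the main result.
- **A way out.** If a fixed positive fraction of the nodes may have empty regions, a polylogarithmic factor is achievable for tabulated Euclidean data and every $q\ge2$ (Theorem 11).

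The first two results also determine the approximability of embedding a square grid bijectively into a given graph with minimum dilation (Corollary 8).

With a cycle in place of the grid, that embedding problem is the metric bottleneck traveling salesman problem, which has a factor-2 algorithm (Parker & Rardin, 1984). Laying such a tour along the rows of the grid gives a factor $O(h^{1/2})$. We know of no better earlier guarantee for the grid, and of no earlier superconstant lower bound. Hassin, Levin, and Sviridenko (2009) study the total-length version for several kinds of pattern graph.

Polynomial hardness is known for maps in the opposite direction, into a low-dimensional space. Matoušek and Sidiropoulos (2010) prove it for distortion, and Gupta and Sidiropoulos (2013) for grid layouts with pinned vertices. Agol, Hass, and Thurston (2006) and Brady, Guth, and Manin (2020) prove hardness for spanning area and for Lipschitz maps to spheres, respectively.

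Our reduction uses a group constructed by Sapir, Birget, and Rips (2002). Its topological step is a coarse relative of results on maps that factor through trees (Wenger & Young, 2014; Züst, 2015).

## 2. Feature maps from a total order

We use two published subroutines.

- **CDFI** (Laird & Gamble, 1991, Corollary 2 and Theorem 3). Given samples from a distribution on $\{1,\dots,N\}$ satisfying the Mappability Condition, it finds, with confidence $1-\delta$, a partition into $h$ intervals of probability $1/h\pm\epsilon$. Its time is polynomial in $\log N$, $h$, $1/\epsilon$, and $\log(1/\delta)$.
- **Sekanina's ordering** (Sekanina, 1960). The vertices of a connected graph can be listed, in polynomial time, so that consecutive vertices are at most three edges apart.

The idea is to order the data by clusters, each heavy enough to fill a constant fraction of a row. Vertical neighbors in the grid are then only a few clusters apart.

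```
Algorithm 1 (Row Algorithm)
Input: n, ε, δ, and samples from p.
Procedure:
  1. Draw m = ⌈8h ln(3h/δ)⌉ samples.
  2. Find the least r such that every sample has at least m/n other
     samples within distance r, and the graph joining samples within
     distance r is connected.
  3. Choose a maximal set of samples ("centers") more than 2r apart.
     Put each point of X in the cluster of its nearest center,
     breaking ties by label.
  4. Join centers within distance 5r. Rank them by Sekanina's ordering.
  5. Order X by the pair (rank of cluster, label). Run CDFI on these
     pairs with fresh samples and parameters ε, δ/3.
  6. Assign the h intervals to the grid row by row. Represent each by
     the center of the cluster in which it ends.
```

*Figure 1.* The Row Algorithm.

Every sample is within $2r$ of a center, so the graph in step 4 is connected. Consecutive centers are therefore within distance $15r$. Cluster membership is computed only when needed. Write $L=\mathrm{OPT}_\infty$.

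**Lemma 1.** *With probability at least $1-2\delta/3$:*

(i) *$r\le5\sqrt n\,L$, and every point of the support is within $2L$ of a sample;*

(ii) *every cluster has probability at least $1/(4n)$.*

*Proof.* Apply an optimal map independently to the samples. By Chernoff's bound, every node receives at least $m/(2h)$ of them, except with probability $he^{-m/(8h)}\le\delta/3$. Assume this happens. Then every point of the support is within $2L$ of a sample, and the samples are connected at radius $3L$.

Each node lies in a square subgrid of side $\lceil2\sqrt n\rceil$. That subgrid receives at least $2m/n$ samples, any two of which are within $(4\sqrt n+2)L\le5\sqrt n\,L$. This proves (i).

For the $i$th sample, let $r_i$ be the least radius at which the closed ball around it has probability at least $1/(4n)$. The open ball of that radius has probability at most $1/(4n)$. Hence the chance that it contains $m/n$ or more other samples is at most $(e/4)^{m/n}$. Since $m(e/4)^{m/n}\le\delta/3$, we may assume $r\ge r_i$ for every $i$. Each cluster contains the closed $r$-ball around its center, which proves (ii). □

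**Theorem 2.** *If the Mappability Condition holds, then with probability at least $1-\delta$ Algorithm 1 returns regions of probability $1/h\pm\epsilon$ with*

$$
\operatorname{cost}_\infty\le Ch^{1/4}\,\mathrm{OPT}_\infty .
$$

*Counting a distance evaluation as one step, its time is polynomial in $\log N$, $h$, $1/\epsilon$, and $\log(1/\delta)$.*

*Proof.* Assume that Lemma 1 holds and CDFI succeeds. Any $n$ consecutive intervals have probability less than $2/n$, so they contain at most seven whole clusters. Grid neighbors are at most $n$ places apart in the row order. Their representatives therefore differ in rank by at most 8 and are within distance $120r$.

Similarly, a point of the support is within $2L+2r$ of its own center, and that center is within $120r$ of the point's representative. The cost is at most $2L+242r\le C\sqrt n\,L$. □

## 3. The lower bound

From a Boolean formula we build a sheet of data with many holes. Each hole is plugged by a heap of small patches. If the formula is satisfiable, the patches can be assembled into a disk spanning the hole, and the grid covers the data smoothly. Otherwise no hole can be spanned. A map with short edges must then crumple the grid so severely that a line of nodes crossing it lands in one small neighborhood, which has too little probability to go around.

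In this section, constants may depend on the fixed group chosen in Section 3.3.

### 3.1. The instances

Let $Q=[-1,1]^2$, divided into $B\times B$ equal *cells*. Given a finite set $\Lambda\subset\mathbb R^5$, a *patch* is a bilinear map from a cell to $\mathbb R^5$ whose four corner values lie in $\Lambda$ and are pairwise within distance 1. Its *type* is the ordered list of these values.

We assume the next lemma for now and prove it in Section 3.3.

**Lemma 3.** *There are a fixed compact polyhedron $K\subset\mathbb R^5$, a fixed finite set $\Lambda\subset K$ of rational points, and a polynomial-time procedure with the following behavior. Given a formula $\psi$, it outputs a power of two $B$, with $|\psi|\le B\le\mathrm{poly}(|\psi|)$, and a loop $g:\partial Q\to\mathbb R^5$. At the cell corners $g$ takes values in $\Lambda$, consecutive values being within distance 1, and between corners it is linear. Moreover:*

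(i) *if $\psi$ is satisfiable, $g$ extends to a continuous $D:Q\to\mathbb R^5$ that is a patch on every cell;*

(ii) *otherwise, no nonzero power of $g$ is contractible in $U=\{x:\operatorname{dist}(x,K)<3\}$.*

Both $g$ and $D$ are $CB$-Lipschitz. Every value of $g$, and every value of any patch, is within distance 1 of $K$.

The reduction cannot compute $D$, which is a certificate of satisfiability. It will need only the *census* of $D$: the number of cells carrying each type. Call any list of nonnegative integers, indexed by types and summing to $B^2$, a census. There are at most $(B^2+1)^{|\Lambda|^4}$ of these. Since $\Lambda$ is fixed, we can try them all.

Let $s$ be a multiple of $4B$, and let $n=ks$ for an integer $k$. Consider the $k^2$ unit *tiles* $c+\frac12Q$, with $c\in\{1,\dots,k\}^2$. Divide each tile into $s\times s$ squares and identify the nodes of $M$ with the centers of these squares.

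Write $\|\cdot\|$ for the maximum norm in the plane. For $z$ in the tile centered at $c$, put

$$
\xi=2(z-c),\qquad \rho=\|\xi\|,\qquad \sigma_c\xi=\big((-1)^{c_1}\xi_1,\,(-1)^{c_2}\xi_2\big).
$$

The *collar* of the tile is the part with $\rho\ge\frac12$, and its *core* is the part with $\rho\le\frac12$. Define $\Psi(z)\in\mathbb R^2\times\mathbb R^5$ by

$$
\Psi(z)=
\begin{cases}
\big(c+(\rho-\tfrac12)\,\xi/\rho,\ \ g(\sigma_c\xi/\rho)\big)&\text{on the collar},\\[2pt]
\big(c,\ \ D(2\sigma_c\xi)\big)&\text{on the core, if }D\text{ exists}.
\end{cases}
\tag{1}
$$

On a core, the first component forgets the position of $z$. The values of $\Psi$ at the core nodes, as a multiset, therefore depend only on the census of $D$.

Accordingly, for *any* census $\mathbf m=(m_\tau)$, define a multiset $X(\mathbf m)\subset\mathbb R^7$. The tile centered at $c$ contributes:

- the point $\Psi(z)$ for each node $z$ in its collar;
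- for each type $\tau$, exactly $m_\tau$ copies of each point $(c,P_\tau(\zeta))$. Here $P_\tau$ is the patch of that type, and $\zeta$ runs over the centers of an $\frac s{2B}\times\frac s{2B}$ subdivision of a cell.

Each tile contributes $s^2$ points, for a total of $h$. Give them equal probability. Every point $x=(x',x'')$ of $X(\mathbf m)$ has three properties:

(a) $x'$ lies in the tile that contributed $x$;

(b) $x''$ is within distance 1 of $K$;

(c) if $0<\|x'-c\|<\frac12$, then $x''=g_c(x')$, where $g_c(a)=g\big(\sigma_c(a-c)/\|a-c\|\big)$.

**Lemma 4.** *If $\psi$ is satisfiable, then for some census there is a bijection from the nodes to $X(\mathbf m)$ under which every edge has length at most $CB/s$.*

*Proof.* Take the census of $D$. The two formulas in (1) agree at $\rho=\frac12$. On the common side of two tiles, both give first component $z$, and the reflections make the values of $\sigma_c\xi$ agree. Thus $\Psi$ is continuous. It is $CB$-Lipschitz on each collar and core, and hence on the whole square.

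Its values at the nodes are exactly $X(\mathbf m)$, and adjacent nodes are $1/s$ apart. □

### 3.2. Maps of an unsatisfiable instance

Suppose now that $\psi$ is unsatisfiable, and fix any census. Put $\lambda=1/(C_0B)$ for a sufficiently large constant $C_0$. Write $y_v'$ for the planar component of $y_v$.

**Lemma 5.** *Suppose every $y_v$ is within $\lambda$ of a data point and every edge has length at most $\lambda$. Then there is a point $a\in\mathbb R^2$ such that every row, or else every column, contains a node $v$ with $\|y'_v-a\|\le2$.*

*Proof.* Split each face of the grid into two triangles and extend $y$ linearly. This gives a map

$$
(F,H):S\to\mathbb R^2\times\mathbb R^5
$$

on a solid square $S$. Each of its values is within $3\lambda$ of a data point. By (b), $H(S)\subset U$.

*Step 1: nothing winds around a hole.* For a tile center $c$, let

$$
Z_c=\{z\in S:\|F(z)-c\|=\tfrac14\}.
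$$

If $z\in Z_c$, the nearby data point has $\frac18\le\|x'-c\|\le\frac38$. On this annulus $g_c$ is $CB$-Lipschitz, so (c) gives

$$
|H(z)-g_c(F(z))|\le3\lambda(1+CB)\le1 .
$$

Hence $H$ and $g_c\circ F$, restricted to $Z_c$, are homotopic in $U$ along straight segments.

Let $\omega$ be a loop in $Z_c$, and let $\nu$ be the winding number of $F\circ\omega$ around $c$. Since $S$ is simply connected, $H\circ\omega$ is contractible in $U$. So is $g_c\circ F\circ\omega$, which is homotopic to $g^{\pm\nu}$. Lemma 3(ii) forces $\nu=0$.

*Step 2: push the square off the holes.* The set $Z_c$ is a compact polyhedron. By Step 1 and the lifting criterion, the polar angle of $F-c$ has a continuous real-valued choice on $Z_c$. By Tietze's theorem, extend it continuously to

$$
Y_c=\{z\in S:\|F(z)-c\|\le\tfrac14\}.
$$

On $Y_c$, replace $F$ by the point of the curve $\{a:\|a-c\|=\frac14\}$ having the extended angle. The sets $Y_c$ are disjoint, and nothing changes on their boundaries relative to $S$, so the new map is continuous. It avoids all tile centers. By (a), it avoids the other points of $\mathbb Z^2$ as well.

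Now project radially from each $c\in\mathbb Z^2$ onto the boundary of $c+\frac12Q$. We obtain a continuous map $\tilde F$ from $S$ into the graph $\Sigma$ formed by these boundaries. No value has left its unit square, so $\|\tilde F-F\|\le1$.

*Step 3: find a crossing path.* Cover $\Sigma$ by two relatively open sets: the union of its open edges, and the union of the open $\frac13$-neighborhoods of its vertices. Every component of either set lies within $\frac12$ of one point.

If two open sets cover a square, then one of them contains a path joining opposite sides. This is the Hex theorem (Gale, 1979), applied to a sufficiently fine board. Apply it to the preimages of our two sets under $\tilde F$.

Along the resulting path $\tilde F$ stays in one component, so $\|F-a\|\le\frac32$ for some $a$. The path meets every row or every column. At each meeting point, the value of $F$ is within $\lambda$ of its value at a node of that row or column. □

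**Lemma 6.** *Let $1\le\kappa<k^2/400$ and $q>2$. Every map of $X(\mathbf m)$, randomized or not, that gives each node probability at least $1/(\kappa h)$ satisfies*

$$
\operatorname{cost}_q\ \ge\ \frac1{C\kappa B}\,\min\big\{n^{-2/q},\ n^{1-2/q}s^{-2+2/q}\big\}.
\tag{2}
$$

*Proof.* Let $\Delta$ be the cost, and read $1/q=0$ when $q=\infty$. If $\Delta\ge\lambda(2\kappa h)^{-1/q}$, then (2) holds. Assume otherwise.

There are fewer than $2h$ edges, so each has length at most $(2h)^{1/q}\Delta\le\lambda$. Conditional on $\phi(x)=v$, the $L^q$ norm of $|x-y_v|$ is at most $(\kappa h)^{1/q}\Delta\le\lambda$. Thus $y_v$ is within $\lambda$ of a data point, and at least half the probability assigned to $v$ lies within $2\lambda$ of $y_v$.

Lemma 5 supplies a point $a$. By symmetry, assume its conclusion holds for rows. Let

$$
V=\{v:\|y_v'-a\|\le3\}.
$$

Each node of $V$ receives probability at least $1/(2\kappa h)$ from points with $\|x'-a\|\le4$. By (a), these points come from at most 100 tiles, so their total probability is at most $100s^2/h$. Therefore $|V|\le200\kappa s^2$.

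At least half the rows thus contain at most $\ell=400\kappa s^2/n$ nodes of $V$. The hypothesis on $\kappa$ says that $\ell<n$. In each such row, start at a node with $\|y'_v-a\|\le2$ and walk toward a node outside $V$, stopping on first leaving $V$. The walk uses at most $\ell$ edges, and their lengths sum to at least 1.

For $q=\infty$ this gives $\Delta\ge1/\ell$. For finite $q$, the $q$th powers of these lengths sum to at least $\ell^{1-q}$ by convexity, so

$$
\Delta^q\ge\frac{(n/2)\,\ell^{1-q}}{2n^2}.
$$

In both cases $\Delta\ge(4n)^{-1/q}\ell^{-1+1/q}$, which implies (2). □

### 3.3. Constructing the loop $g$

We use Theorem 1.3 of Sapir, Birget, and Rips (2002), applied to a nondeterministic machine for satisfiability with a polynomial clock. It gives the following.

> There are a finitely presented group $\Gamma$ with polynomially bounded Dehn function and a polynomial-time map from formulas $\psi$ to words $u_\psi$, such that $u_\psi=1$ in $\Gamma$ if and only if $\psi$ is satisfiable.

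A polynomial Dehn function means that a word equal to 1 can be reduced to the empty word in polynomially many moves. Each move inserts or deletes a relator, the inverse of a relator, or a pair of mutually inverse letters.

*Proof of Lemma 3.* Add a free generator $t$ and set

$$
w=u_\psi\,t\,u_\psi^{-1}t^{-1}\in\Gamma*\langle t\rangle .
$$

If $\psi$ is unsatisfiable, $w$ has infinite order, by the normal form theorem for free products. If $\psi$ is satisfiable, $w$ reduces to the empty word in at most $T$ moves, through words of length at most $T$, where $T$ is a fixed polynomial in $|\psi|$.

Let $K$ be a triangulation of the presentation complex of $\Gamma*\langle t\rangle$. It is a finite two-dimensional complex, so it embeds linearly in $\mathbb R^5$ with rational vertices. A polyhedron is a retract of a neighborhood of itself. After enlarging $K$ by a fixed factor, we may therefore assume that $U$ retracts onto $K$. In particular, $\pi_1(K)\to\pi_1(U)$ is injective. Let $\Lambda$ be a finite, $\frac14$-dense set of rational points of $K$.

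Let $g_0:\partial Q\to K$ trace $w$ piecewise linearly along the bottom side, spending equal time on each letter, and rest at the base point on the other sides.

If $\psi$ is satisfiable, draw the successive words of the reduction on equally spaced horizontal lines of $Q$. Consecutive loops differ by reparametrizations and one of finitely many fixed Lipschitz homotopies. Each loop has length $O(T)$ and each strip has height at least $1/T$, so the strips can be filled with Lipschitz constant $O(T^2)$. Thus $g_0$ extends to a $CT^2$-Lipschitz map $D_0:Q\to K$.

Choose $B$, from $|\psi|$ alone, so large that $g_0$ varies by at most $\frac12$ on each cell, and so does $D_0$ if it exists. At every cell corner on $\partial Q$, round $g_0$ to a nearest point of $\Lambda$. Linear interpolation gives $g$. If $D_0$ exists, round it at the interior corners too. The four values on a cell are then pairwise within 1, so bilinear interpolation gives (i).

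The loops $g$ and $g_0$ are everywhere within $\frac34$ of each other, so they are homotopic in $U$. If $w$ has infinite order, injectivity of $\pi_1(K)\to\pi_1(U)$ gives (ii). □

### 3.4. The complete reduction

Put

$$
\gamma(q)=\frac{(q-2)^2}{4q(q-1)},\qquad\gamma(\infty)=\frac14 .
$$

**Theorem 7.** *Fix $q>2$ and $0<\alpha<\gamma(q)/2$. Consider inputs consisting of $h=n^2$ and $8h$ distinct rational points in $\mathbb R^7$, with the uniform distribution. Suppose a polynomial-time algorithm returns, for all large $h$, a map in which every region has probability at least $h^{-1-\alpha}$ and*

$$
\operatorname{cost}_q\le h^{\gamma(q)-2\alpha}\,\mathrm{OPT}_q .
$$

*Then* P = NP. *If the algorithm is randomized and succeeds with probability at least $\frac12$, then* NP = RP.

*Proof.* Given $\psi$, set $s=(4B)^i$ and $n=(4B)^j$, for fixed positive integers $i<j$ chosen below. Construct $X(\mathbf m)$ for every census. Replace each of its $h$ points by eight rational points within distance $1/s$ of it, all $8h$ being distinct. This takes polynomial time.

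A map of the new instance induces a randomized map of $X(\mathbf m)$ with the same node probabilities and with cost larger by at most $1/s$.

If $\psi$ is satisfiable, Lemma 4 shows that one of the new instances has $\mathrm{OPT}_q\le\Delta_0$, where $\Delta_0=CB/s$.

If $\psi$ is unsatisfiable, take $\kappa=h^\alpha$. The bound (2), divided by $\Delta_0$, is

$$
\frac1{Ch^\alpha B^2}\,\min\big\{s\,n^{-2/q},\ (n/s)^{1-2/q}\big\}.
\tag{3}
$$

Let $\beta=q/(2q-2)$, with $\beta=\frac12$ for $q=\infty$. At $s=n^\beta$, both entries of the minimum equal $h^{\gamma(q)}$. Choose $j$ large and $i/j$ close to $\beta$, so that (3) is at least $h^{\gamma(q)-3\alpha/2}$ for all long formulas.

Since $\alpha<\gamma(q)<1-\beta$ and $k^2=h^{1-i/j}$, the hypothesis $\kappa<k^2/400$ of Lemma 6 also holds. So for long unsatisfiable formulas, every map of every new instance that has the required region probabilities costs more than $8h^{\gamma(q)-2\alpha}\Delta_0$.

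Run the algorithm on all the instances. Check the region probabilities of each output and estimate its cost within a factor of two. Accept if some output has the required probabilities and estimated cost at most $2h^{\gamma(q)-2\alpha}\Delta_0$. (Decreasing $\alpha$ slightly, we may take it rational.) This test never accepts an unsatisfiable formula. It accepts a satisfiable one whenever the algorithm succeeds on the correct census. □

These inputs satisfy the Mappability Condition with $\epsilon=1/(2h)$, and they are easy to sample. The theorem therefore applies to every polynomial-time PAC algorithm, whatever efficiently evaluable representation it uses for its regions.

For a bijection from $M$ to a graph $G$, the *dilation* is the largest distance in $G$ between the images of adjacent nodes. When $G$ has $h$ equiprobable vertices, a correct feature map in Laird and Gamble's sense is precisely a bijection of dilation 1.

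**Corollary 8.** *For connected graphs on $h=n^2$ vertices, the minimum dilation can be approximated within $O(h^{1/4})$ in deterministic polynomial time. Unless* P = NP, *for no $\alpha>0$ can a polynomial-time algorithm always find a bijection of dilation at most $h^{1/4-\alpha}$, even when the graph contains $M$ as a spanning subgraph.*

*Proof.* Run steps 2–4 of Algorithm 1 with each vertex used once as a sample. If the optimal dilation is $L$, the argument of Lemma 1 gives $r\le5\sqrt n\,L$. Every cluster has more than $n$ vertices. Fill the rows with the vertices, cluster by cluster. Grid neighbors then lie in equal or consecutive clusters, so they are within $19r$.

For the lower bound, take $q=\infty$ and join two members of $X(\mathbf m)$ when their distance is at most $\Delta_0$. Discard any disconnected graphs. If $\psi$ is satisfiable, one of the graphs contains $M$ as a spanning subgraph, by Lemma 4. In any of the graphs, a bijection of dilation $A$ gives an equiprobable map of cost at most $A\Delta_0$. The argument of Theorem 7, with a sufficiently small parameter in place of $\alpha$, now applies. □

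## 4. Feature maps with empty nodes

Laird and Gamble remark in a note that feature-map algorithms sometimes put nodes where there are no data. Lemma 6 suggests that this can be useful, since its counting step fails when nodes may be empty. We now show that a small fraction of empty nodes removes the polynomial barrier. Edges at empty nodes still count in the cost, and the benchmark is still $\mathrm{OPT}_q$.

In this section $\mathbf p$ is a table of rational probabilities on rational points of $\mathbb R^d$, with $d$ arbitrary. Fix $q\ge2$ and $0<\eta<1$, and write $L=\mathrm{OPT}_q$. Let $W_q$ be the transportation distance between distributions: the least $L^q$ norm of $|x-\tilde x|$ over all couplings.

We build a tree of samples and lay it on nested squares separated by empty corridors. This way of spreading a tree over a square is classical; see Kaufman (1979).

Let $J$ be the largest positive integer with $2^J(2+\log_2n)\le\eta n$, or $0$ if there is none. In either case,

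$$
n/2^J\le2(2+\log_2n)/\eta .
\tag{4}
$$

A *block of level $J$* consists of $b=\lfloor n/2^J-J/2\rfloor$ consecutive positions. A block of level $j-1$ consists of two blocks of level $j$ with $2^{J-j}$ positions between them. The level-0 block has length $2^J(b+J/2)\le n$; place it in $\{1,\dots,n\}$.

Products of two level-$j$ blocks are *level-$j$ squares*. There are $4^j$ of them, and the squares of all levels form a tree with four children per parent. Call a node *live* if it lies in a level-$J$ square. For $J\ge1$ we have $n-2^Jb\le2^J(1+J/2)\le\eta n/2$, and for $J=0$ every node is live. Thus the number $h'$ of live nodes is at least $(1-\eta)h$.

For a level-$j$ square $A$, put

$$
\chi_A(v)=\max\{0,\ 1-2^{j-J}\operatorname{dist}(v,A)\},
$$

with distance in the maximum norm.

```
Algorithm 2 (Corridor Algorithm)
Input: n, q, η, and the table p.
Procedure:
  1. For j = 0,...,J draw 4^j samples, with empirical distribution μ_j.
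  2. For j = 1,...,J give each sample of level j-1 four children of
     level j, by an assignment that attains W_q(μ_j, μ_{j-1}).
  3. Identify this tree with the tree of squares. Let z_A be the sample
     placed at square A.
  4. For every node v, set
        y_v = z_root + Σ_{A ≠ root} χ_A(v) (z_A - z_parent(A)).
  5. Transport p optimally to the live nodes, with mass 1/h' at each y_v.
     Round to a deterministic assignment φ (see the Appendix).
```

*Figure 2.* The Corridor Algorithm.

Steps 2 and 5 are transportation problems and can be solved in polynomial time.¹

**Lemma 9.** *For $0\le j\le J$,*

$$
\mathbb E\,W_q(\mathbf p,\mu_j)\le C\,(n/2^j)(\log h)^{3/4}L .
$$

*Proof.* Let $(\phi^*,y^*)$ be an optimal map and put $m=4^j$. Apply $\phi^*$ to the samples $x_i$, obtaining independent uniform nodes $v_i$. Let $\mu^*$ be the distribution of $y^*_u$ for a uniform node $u$, and let $\hat\mu$ be the empirical distribution of the $y^*_{v_i}$. Then $W_q(\mathbf p,\mu^*)\le L$, and $\mathbb E\,W_q(\hat\mu,\mu_j)\le L$ by Jensen's inequality. It remains to compare $\mu^*$ with $\hat\mu$.

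Leighton and Shor (1989) show that, with probability at least $1-C/m$, a sample of $m$ uniform points in the unit square can be matched to the regular $\sqrt m\times\sqrt m$ array with all distances at most $Cm^{-1/2}(\log 2m)^{3/4}$. Identify our nodes with the $h$ equal subsquares of the unit square, and place a uniform point in the subsquare of each $v_i$. The matching then couples a uniform node $u$ with a uniform index $i$ so that $\|u-v_i\|\le\Theta$, where $\Theta$ depends on the sample and

$$
(\mathbb E\,\Theta^2)^{1/2}\le C\,(n/2^j)(\log h)^{3/4}.
$$

Let $e(u)$ be the length of the longest edge of $y^*$ at $u$. Let $e^*(u)$ be the largest average of $e$ over a ball of nodes centered at $u$. The Poincaré inequality on the grid and the maximal theorem give

$$
|y^*_u-y^*_v|\le C\,\|u-v\|\,\big(e^*(u)+e^*(v)\big),\qquad \|e^*\|_{L^q}\le C\|e\|_{L^q}\le CL,
$$

with absolute constants for $q\ge2$ (Hajłasz & Koskela, 2000). The first inequality comes from telescoping the averages of $y^*$ over balls of doubling radii. Consequently,

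$$
W_q(\mu^*,\hat\mu)\le C\,\Theta\,\Big(\|e^*\|_{L^q}+\big(\tfrac1m\textstyle\sum_i e^*(v_i)^q\big)^{1/q}\Big).
$$

Since $q\ge2$, the last term has second moment at most $\|e^*\|_{L^q}^2$. The Cauchy–Schwarz inequality finishes the proof. □

**Lemma 10.** *The map returned by Algorithm 2 satisfies*

$$
\operatorname{cost}_q\le W_q(\mathbf p,\mu_J)+C\sum_{j=1}^J2^{j-J}\,W_q(\mu_j,\mu_{j-1}).
$$

*Proof.* The function $\chi_A$ equals 1 on $A$ and vanishes on the other squares of its level. At a live node, the sum in step 4 therefore telescopes to the sample placed at its level-$J$ square. The live representatives thus have distribution $\mu_J$. Rounding does not increase cost, so the quantization term is at most $W_q(\mathbf p,\mu_J)$.

Now consider the level-$j$ terms in step 4. Each $\chi_A$ changes by at most $2^{j-J}$ along an edge. Its support has side at most $3n/2^j$, so it changes along at most $Ch/4^j$ edges. Each node lies in at most four of these supports, so at most eight of the functions change along any one edge. The level's contribution to the edge term is therefore at most

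$$
C\,2^{j-J}\Big(4^{-j}\sum_{A\text{ of level }j}|z_A-z_{\mathrm{parent}(A)}|^q\Big)^{1/q}=C\,2^{j-J}\,W_q(\mu_j,\mu_{j-1}).
$$

Sum over $j$ by the triangle inequality. □

**Theorem 11.** *Let $\mathbf p$ be a tabulated distribution in $\mathbb R^d$, let $q\ge2$ be fixed, and let $0<\eta<1$. In polynomial time, Algorithm 2 returns a map with $h'\ge(1-\eta)h$ regions of probability $1/h'\pm\max_x\mathbf p(x)$, the others being empty, and*

$$
\mathbb E\,\operatorname{cost}_q\le C\eta^{-1}(\log h)^{11/4}\,\mathrm{OPT}_q .
$$

*The constant does not depend on $d$ or $q$.*

*Proof.* The probabilities are established in the Appendix. By Lemmas 9 and 10 and the triangle inequality for $W_q$, the expected cost is at most $C(J+1)(n/2^J)(\log h)^{3/4}L$. Apply (4). □

## 5. Conclusions

For the worst-case cost on a square grid, the best approximation exponent of an efficient equiprobable learner is $\frac14$, assuming NP ≠ RP. It is attained by ordering the data and cutting at quantiles. By this measure, neither a network rule nor a single-stage multidimensional method can improve substantially on a total order.

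The hardness comes from requiring every node to carry data. The instances of Theorem 7 are tabulated and Euclidean, so Theorem 11 applies to them. Leaving one percent of the nodes empty reduces the achievable factor from polynomial to polylogarithmic.

Several questions remain. The most important is the squared-error case without empty nodes, where our exponent $\gamma(2)$ vanishes. We have not shown that $\gamma(q)$ is optimal for finite $q$, or that seven dimensions are needed. Finally, both algorithms store their samples, so they lack the small memory of CDFI.

## Notes

1. Irrational distances and their powers may be replaced by rational approximations within a factor of two. This changes only the constants. For $q=\infty$, search over thresholds and solve a feasibility problem at each.

## Appendix: Rounding the assignment

This is a standard argument in the manner of Shmoys and Tardos (1993). Number the points so that $p_1\ge\dots\ge p_N$, and put $p_{N+1}=0$. Let $f_{iv}$ be the fraction of point $i$ sent to node $v$ in step 5.

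Consider nonnegative arrays $\tilde f$ that vanish wherever $f$ does and satisfy

$$
\sum_v\tilde f_{iv}=1,\qquad
\Big\lfloor\sum_{i\le l}f_{iv}\Big\rfloor\le\sum_{i\le l}\tilde f_{iv}\le\Big\lceil\sum_{i\le l}f_{iv}\Big\rceil
$$

for all $i$, $l$, and $v$. The constrained sets of entries form two laminar families, so the system is totally unimodular (Schrijver, 2003).

Since $f$ is feasible, linear programming finds an integral solution $\tilde f$ of no greater cost. For $q=\infty$, the restriction on its support already ensures this. Finally, summation by parts gives, for every node $v$,

$$
\Big|\sum_ip_i(\tilde f_{iv}-f_{iv})\Big|
=\Big|\sum_l(p_l-p_{l+1})\sum_{i\le l}(\tilde f_{iv}-f_{iv})\Big|\le p_1 .
$$

Thus each live region has probability $1/h'\pm\max_x\mathbf p(x)$. □
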